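# Asymptotically Exact Bounds on the Size of Bases for Monotone Correction in Recognition Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bases of algorithmic operators for monotone correction are studied. Vorontsov's convergence theorem allows one step per defective pair, so its bound can be quadratic in the number $q$ of precedents. Suppose that a given mixture of operators orders each defective pair correctly with probability at least $\gamma$, and distinguishes the pair at most $\kappa$ times as often as it orders it correctly. Under Vorontsov's hypothesis, such a mixture exists for some $\gamma$ and $\kappa$. A deterministic process extracts from it a basis of at most $(L+O(\ln L))/\gamma$ operators, where $L=\max\{2,\ln(\kappa\gamma^2q^2)\}$. The leading term is optimal in the worst case as $\gamma\to0$ and $L\to\infty$, provided that $2\le\kappa\le1/\gamma$ and $\gamma q\ge2L^7$. In particular, for models with edge $\gamma$, the worst-case size of a smallest basis is asymptotic to $2\ln(\gamma q)/\gamma$ as $\gamma\to0$ and $\gamma q\to\infty$, whether or not the correction must be monotone. For two classes, binary operators, known $\gamma$, and unrestricted correction, asymptotically this many calls to a weak learner also suffice.

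## 1. INTRODUCTION

We use the setting of [1], which belongs to the algebraic approach to recognition [2]. A problem is specified by distinct objects $x_1,\dots,x_q$ and answers $y_1,\dots,y_q$ from a linearly ordered set $\mathfrak I_f$. A model $\mathfrak M^0$ is a family of *operators*, which map objects into a linearly ordered set $\mathfrak I_e$ of estimates. Monotone correction turns operators $B_1,\dots,B_p$ into an algorithm
$$A(x)=C\bigl(f(B_1(x),\dots,B_p(x))\bigr),$$
where $f:\mathfrak I_e^p\to\mathfrak I_e$ is monotone and the decision rule $C:\mathfrak I_e\to\mathfrak I_f$ is a monotone surjection. The operators form a *basis* if $f$ can be chosen so that $A(x_k)=y_k$ for all $k$. If $f$ may be arbitrary, we speak of *unrestricted* correction.

Put $\mathbb J=\{(j,k)\mid y_j<y_k\}$. An operator $B$ *eliminates* a pair $(j,k)\in\mathbb J$ if $B(x_j)<B(x_k)$. The other pairs of $\mathbb J$ are *defective* for $B$ and form the set $\mathbb D(B)$. By [1, Lemmas 1, 2 and Theorem 1], the operators $B_1,\dots,B_p$ form a basis if and only if their *inherent defect* is empty:
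$$\mathbb D(B_1)\cap\dots\cap\mathbb D(B_p)=\varnothing. \tag{1.1}$$

A basis is built by appending one operator at each step. The following bounds on the number of steps are known.

1. *Elimination of single pairs.* Vorontsov's convergence theorem [1, Theorem 3] assumes that each pair of $\mathbb D(B_1)$ is eliminated by some operator of the model. It gives
$$p\le|\mathbb D(B_1)|+1. \tag{1.2}$$
The method was developed further in [3]. Vorontsov has also given a variant with $\lceil|\mathbb D(B_1)|/m\rceil$ in place of $|\mathbb D(B_1)|$, for models that can eliminate any $m$ pairs at once.

2. *Greedy covering.* Suppose that a random operator eliminates each pair with probability at least $\gamma\ge q^{-2}$. The classical analysis of greedy covers (see [4]), applied to (1.1), gives $p\le(\ln(\gamma q^2)+O(1))/\gamma$.

3. *Boosting.* For models with edge $\gamma$ (Definition 2 below), weighted voting needs $O(\gamma^{-2}\ln q)$ operators [5, 6]. The result closest to ours is due to Alon, Gonen, Hazan, and Moran [7]. For two classes, binary operators, and unrestricted correction, they obtain $O(\gamma^{-1}\ln q)$ steps. When every step has edge at least $\gamma$, their argument gives the leading term $2\gamma^{-1}\ln q$.

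The aim of this paper is to determine the leading term of the worst-case size of a basis. Throughout, we write
$$\ell(\gamma)=-\ln(1-\gamma),\qquad\text{so that}\qquad \gamma\le\ell(\gamma)\le\gamma/(1-\gamma).$$

Theorem 1 applies under the hypothesis of Vorontsov's theorem, with a different rule for selecting operators. It retains (1.2), and it replaces $\ln(\gamma q^2)$ in the leading term of the greedy bound by $\ln(\kappa\gamma^2q^2)$. The parameter $\kappa$ can always be taken equal to $1/\gamma$, and it can be taken equal to $2$ for models with edge $\gamma$. Theorem 2 gives a matching lower bound for $2\le\kappa\le1/\gamma$, provided that $\gamma q$ exceeds a fixed power of that logarithm.

For models with edge $\gamma\le1/2$ and $\gamma q\ge3$, it follows that the worst-case size of a smallest basis is
$$\frac{2\ln(\gamma q)}{\ell(\gamma)}+O\!\left(\frac{\ln\ln(\gamma q)}{\gamma}\right). \tag{1.3}$$
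For $\gamma=q^{-c}$ with $0<c<1$, this is asymptotically smaller than the greedy bound by the factor $(2-c)/(2-2c)$. For $\gamma=(\ln q)/q$, greedy covering and [7] give bounds of order $q$, whereas (1.3) is asymptotic to $2q\ln\ln q/\ln q$.

The process of Theorem 1 takes a mixture of operators as its input, and the work of finding this mixture is not counted as steps. Theorem 3 removes the need for this input in the setting of [7]. All the results concern correctness on the given precedents.

## 2. BALANCED MIXTURES OF OPERATORS

A *mixture* $\mu$ is a probability distribution on a finite list of operators. Repetitions are allowed, and a set of operators will mean a set of entries of the list. For a pair of indices $\alpha=(j,k)$, put
$$S_\alpha=\{B\mid B(x_j)<B(x_k)\},\qquad d_\mu(\alpha)=\mu\{B\mid B(x_j)\ne B(x_k)\}.$$
The function $d_\mu$ is symmetric and satisfies the triangle inequality.

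**Definition 1.** Let $\gamma>0$ and $\kappa\ge1$. A mixture $\mu$ is *$(\gamma,\kappa)$-balanced* on a set $E\subseteq\mathbb J$ if
$$\mu(S_\alpha)\ge\gamma,\qquad d_\mu(\alpha)\le\kappa\,\mu(S_\alpha)\qquad\text{for all }\alpha\in E. \tag{2.1}$$

For $\kappa=1/\gamma$, the second inequality follows from the first. Under the hypothesis of Vorontsov's theorem, choose an eliminating operator for each pair of $\mathbb D(B_1)$. The uniform mixture of these operators is $(\gamma,1/\gamma)$-balanced on $\mathbb D(B_1)$ for every $\gamma\le1/|\mathbb D(B_1)|$. Thus, that hypothesis is equivalent to the existence of a balanced mixture with some parameters. For a finite model and fixed $\kappa$, maximizing $\gamma$ subject to (2.1) is a linear program.

**Definition 2.** A model of operators with values in $[0,1]$ has *edge* $\gamma>0$ if, for every probability distribution $w$ on $\mathbb J$, it contains an operator $B$ such that
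$$\sum_{(j,k)\in\mathbb J}w(j,k)\bigl(B(x_k)-B(x_j)\bigr)\ge\gamma. \tag{2.2}$$

For two classes and binary operators, this follows from the usual weak learning assumption, namely, that weighted error at most $(1-\gamma)/2$ is attainable for every distribution on the objects. To see this, give half of the weight of each pair to each of its two objects.

A *threshold* of $B$ is the indicator of the event $B(x)>\theta$. Any pair eliminated by a threshold of $B$ is also eliminated by $B$. The next lemma is a standard consequence of duality.

**Lemma 1.** *If a model has edge $\gamma$, then some mixture of at most $q$ thresholds of its operators is $(\gamma,2)$-balanced on $\mathbb J$.*

**Proof.** An operator is the average of its thresholds over $\theta\in[0,1)$. Hence, for every $w$, some threshold satisfies (2.2). Thresholds have only finitely many value vectors on the objects. By the minimax theorem, there is a mixture of thresholds $h$ under which the mean of $h(x_k)-h(x_j)$ is at least $\gamma$ for all $(j,k)\in\mathbb J$.

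These differences depend only on the value vectors modulo constants, which lie in a space of dimension $q-1$. By Carathéodory's theorem, $q$ thresholds suffice. For $\alpha=(j,k)$, the mean in question equals $2\mu(S_\alpha)-d_\mu(\alpha)$ and is at most $\mu(S_\alpha)$. This gives (2.1) with $\kappa=2$ and proves the lemma.

## 3. THE STRUCTURE OF THE DEFECT

Greedy covering treats up to $q^2/2$ pairs as unrelated constraints. We show that, apart from a small exceptional set and a set that can be eliminated faster, they almost reduce to $2q$ constraints.

The proof joins stars by a spanning forest, as is done in the construction of spanning trees with many leaves (cf. [8]). It is also related to the contraction of dense graphs that preserves nontrivial small cuts [9].

**Lemma 2.** *Let $0<\gamma\le1$, and let $r\ge2$ be a real number. Suppose that $\mu$ is $(\gamma,\kappa)$-balanced on $E$ and that each entry of its list has probability at most $\gamma/2$. Put*
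$$a=16r^3\kappa\gamma q,\qquad \gamma_1=(1-1/r)\gamma.$$
*Then $E$ can be partitioned into sets $E'$ and $X$ and at most $2q$ sets $E_i$ with the following properties:*

(a) *some mixture on the same list is $(r\gamma,4r^2\kappa)$-balanced on $E'$;*

(b) $|X|\le aq$;

(c) *for each $i$, there is a set $U_i$ of operators with $\gamma_1/2\le\mu(U_i)\le\gamma$, each of which eliminates all but at most $a$ pairs of $E_i$.*

**Proof.** Call $\alpha\in E$ *long* if $\mu(S_\alpha)\ge2r\gamma$, and *short* otherwise. Put $\rho=2r\kappa\gamma$. Then $d_\mu(\alpha)\le\rho$ for every short pair, and $a=8r^2\rho q$. Regard the short pairs as the edges of an undirected graph on $\{1,\dots,q\}$.

*The set $X$.* Initially, all vertices are unattached. As long as some vertex has at least $a$ unattached neighbors, declare it a *center* and attach all these neighbors to it. A center may itself be attached to another center. At most $q/a$ centers arise. Denote by $c(v)$ the center to which $v$ is attached, so that $d_\mu(v,c(v))\le\rho$.

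Let $X$ consist of the short pairs that still have an unattached end when the procedure stops. At that time, every vertex has fewer than $a$ unattached neighbors. This proves (b).

*Exceptional operators.* For each short pair $(j,k)\notin X$ with $c(j)\ne c(k)$, join the centers $c(j)$ and $c(k)$. Their distance is at most $3\rho$. Take a spanning forest of the resulting graph of centers. It has at most $q/a$ edges. Let $H_1$ be the set of operators that take different values at the ends of at least one edge of the forest. Then $\mu(H_1)\le3\rho q/a$, and
$$B(x_{c(j)})=B(x_{c(k)})\qquad\text{for } B\notin H_1 \text{ and all short pairs }(j,k)\notin X. \tag{3.1}$$

Let $Z(B)$ be the set of attached vertices $v$ with $B(x_v)\ne B(x_{c(v)})$. The mean of $|Z(B)|$ is at most $\rho q$. By Markov's inequality, the set $H_2=\{B\mid |Z(B)|>a\}$ has probability at most $\rho q/a$. For $H=H_1\cup H_2$, we obtain
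$$\mu(H)\le4\rho q/a=1/(2r^2). \tag{3.2}$$

*The set $E'$.* Let $E'$ consist of the long pairs and of the short pairs $\alpha\notin X$ with $\mu(S_\alpha\cap H)\ge\gamma/r$. Define a measure on the list by
$$\nu(W)=\tfrac12\mu(W)+r^2\mu(W\cap H).$$
By (3.2), its total mass is at most $1$. Moreover, $\nu\le2r^2\mu$. For a long pair,
$$\nu(S_\alpha)\ge\tfrac12\mu(S_\alpha)\ge r\gamma,\qquad d_\nu(\alpha)\le2r^2\kappa\,\mu(S_\alpha)\le4r^2\kappa\,\nu(S_\alpha).$$
For a short pair of $E'$,
$$\nu(S_\alpha)\ge r^2\mu(S_\alpha\cap H)\ge r\gamma,\qquad d_\nu(\alpha)\le2r^2\rho=4r^3\kappa\gamma\le4r^2\kappa\,\nu(S_\alpha).$$
Dividing $\nu$ by its total mass preserves both conditions of balance. This proves (a).

*The sets $E_i$.* For an attached vertex $v$, put
$$U_v^+=\{B\notin H\mid B(x_v)>B(x_{c(v)})\},\qquad U_v^-=\{B\notin H\mid B(x_v)<B(x_{c(v)})\}.$$
Let $\alpha=(j,k)\in E\setminus(E'\cup X)$. Then $\mu(S_\alpha\setminus H)\ge\gamma_1$, and (3.1) implies $S_\alpha\setminus H\subseteq U_k^+\cup U_j^-$. If $\mu(U_k^+)\ge\gamma_1/2$, assign $\alpha$ to the index $(k,+)$. Otherwise, $\mu(U_j^-)\ge\gamma_1/2$, and we assign it to $(j,-)$. The sets $E_i$ are the nonempty classes of this assignment. There are at most $2q$ of them.

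Suppose that $(j,k)$ is assigned to $(k,+)$ and is not eliminated by an operator $B\in U_k^+$. Then
$$B(x_j)\ge B(x_k)>B(x_{c(k)})=B(x_{c(j)}),$$
so $j\in Z(B)$. Since $B\notin H_2$, there are at most $a$ such pairs. Likewise, if $(j,k)$ is assigned to $(j,-)$ and is not eliminated by $B\in U_j^-$, then $k\in Z(B)$.

Finally, let $U_i$ be an inclusion-minimal subset of the corresponding $U_v^\pm$ with probability at least $\gamma_1/2$. Its probability is at most $\gamma_1/2+\gamma/2\le\gamma$. This proves (c) and the lemma.

## 4. CONSTRUCTION OF A BASIS

The process consists of *rounds*. The input of a round is a set $E$, a mixture $\mu$ that is $(\gamma,\kappa)$-balanced on it with $\gamma\le1$, a number $L\ge0$ with $\kappa\gamma^2q^2\le e^L$, and a parameter $r\ge2$. Operators are selected by the method of pessimistic estimators [10].

**Step 1.** Split the entries of the list into copies of probability at most $\gamma/2$, and apply Lemma 2. Fix a representative $B^{(i)}\in U_i$ for each $i$. *Mark* the pairs of $X$ and, for each $i$, the pairs of $E_i$ that $B^{(i)}$ does not eliminate. Assign the weights
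$$\pi(\alpha)=\mu(U_i\setminus S_\alpha)\quad(\alpha\in E_i),\qquad \pi(\alpha)=0\quad(\alpha\in X).$$
Declare all indices $i$ *open*, and put
$$\Lambda=L+\ln(4r^4),\qquad T=\lceil\Lambda/\gamma_1\rceil.$$

**Step 2.** Select $T$ entries of the list in succession, with repetitions allowed. When a selected entry belongs to $U_i$, close the index $i$ and mark all pairs of $E_i$. A pair of $E\setminus E'$ *survives* as long as no selected entry has eliminated it.

After $t$ selections, let $n_t$ be the number of open indices, $m_t$ the number of marked surviving pairs, and $\Pi_t$ the total weight of all surviving pairs. The $t$th entry is chosen to minimize
$$\Phi_t=e^{-\gamma_1(T-t)/2}\,n_t+e^{-\gamma(T-t)}\,m_t+(T-t)\,e^{-\gamma(T-t-1)}\,\Pi_t. \tag{4.1}$$

**Step 3.** Select $B^{(i)}$ for every index that is still open. Then select an eliminating operator for every marked pair that still survives.

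**Lemma 3.** *A round eliminates all pairs of $E\setminus E'$ and selects at most*
$$\frac1\gamma\left(\frac{\Lambda}{1-1/r}+16\right) \tag{4.2}$$
*operators. If $E'$ is nonempty, it is a valid input for the next round, with $(r\gamma,4r^2\kappa,\Lambda)$ in place of $(\gamma,\kappa,L)$.*

**Proof.** A pair of $E\setminus E'$ that is unmarked after Step 2 lies in some $E_i$ with an open index and is eliminated by $B^{(i)}$. Hence, the round eliminates $E\setminus E'$. It selects at most $T+n_T+m_T=T+\Phi_T$ operators.

Suppose that the $(t+1)$th entry were drawn from $\mu$, and denote the resulting means by bars. An open index stays open with probability at most $e^{-\gamma_1/2}$. A surviving pair continues to survive with probability at most $e^{-\gamma}$. An unmarked surviving pair $\alpha$ becomes marked and survives with probability $\pi(\alpha)$. Therefore,
$$\bar n_{t+1}\le e^{-\gamma_1/2}n_t,\qquad \bar m_{t+1}\le e^{-\gamma}m_t+\Pi_t,\qquad \bar\Pi_{t+1}\le e^{-\gamma}\Pi_t.$$
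Substitution into (4.1) gives $\bar\Phi_{t+1}\le\Phi_t$. The minimizing entry does at least as well as the mean, so $\Phi_T\le\Phi_0$.

By Lemma 2, we have $n_0\le2q$, $m_0\le3aq$, and $\Pi_0\le\sum_i a\,\mu(U_i)\le2aq\gamma$. Thus,
$$\Phi_0\le2q\,e^{-\gamma_1T/2}+aq\,(3+2e\gamma T)\,e^{-\gamma T/r}\,e^{-\gamma_1T}.$$
Here $e^{-\gamma_1T}\le e^{-L}/(4r^4)$. Since $\gamma q\le e^{L/2}$, the first term is at most $1/\gamma$. In the second term, $aq\le16r^3e^L/\gamma$. The inequality $ze^{-z/r}\le r/e$ gives
$$(3+2e\gamma T)e^{-\gamma T/r}\le3+2r\le7r/2.$$
So the second term is at most $14/\gamma$. Together with $T\le\Lambda/\gamma_1+1/\gamma$, this yields (4.2).

The last assertion follows from Lemma 2(a) and the inequality $4r^2\kappa(r\gamma)^2q^2\le e^\Lambda$. Note that $E'$ is empty if $r\gamma>1$. This proves the lemma.

**Theorem 1.** *Let $B_1$ be any operator, and let $\mu$ be $(\gamma,\kappa)$-balanced on $\mathbb D(B_1)$, where $0<\gamma<1$. Put $L=\max\{2,\ln(\kappa\gamma^2q^2)\}$. Then a deterministic process extends $B_1$, by operators from the list of $\mu$, to a basis $B_1,\dots,B_p$ for monotone correction with*
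$$p\le1+\min\left\{|\mathbb D(B_1)|,\ \frac{L}{\ell(\gamma)}+\frac{4\ln L+70}{\gamma}\right\}. \tag{4.3}$$
*Given $\mu$ and the values of its operators on the objects, the number of operations on real numbers is polynomial in $q$, $1/\gamma$, and the length of the list.*

**Proof.** First, take any valid input with parameters $(\gamma',\kappa',L')$ and perform rounds with $r=2$. After $i$ rounds, the first parameter is $2^i\gamma'$ and the third is $L'+i\ln64$. No pairs remain once $2^i\gamma'>1$. By Lemma 3, the total number of selected operators is at most
$$\sum_{i\ge0}\frac{2L'+2(i+1)\ln64+16}{2^i\gamma'}\le\frac{4L'+66}{\gamma'}. \tag{4.4}$$

*Case 1:* $\gamma<1/L$. Perform one round on $\mathbb D(B_1)$ with $r=L$, and continue with rounds with $r=2$. In the first round, $\Lambda=L+4\ln L+\ln4\le3.1L$ and $(1-1/L)^{-1}\le1+2/L$, because $L\ge2$. Apply (4.2), and then (4.4) with $\gamma'=L\gamma$ and $L'=\Lambda$. The number of operators is at most
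$$\frac1\gamma\left(\Lambda+\frac{6\Lambda}{L}+16+\frac{66}{L}\right)\le\frac{L+4\ln L+69}{\gamma}.$$
Since $1/\gamma\le1/\ell(\gamma)+1$ and $L<1/\gamma$, we have $L/\gamma\le L/\ell(\gamma)+1/\gamma$. This gives the second bound in (4.3).

*Case 2:* $\gamma\ge1/L$. At each step, select an entry that eliminates the largest number of remaining pairs. By averaging, it eliminates at least a fraction $\gamma$ of them. Initially, there are at most $q^2\le e^L/\gamma^2\le L^2e^L$ pairs. Hence, at most $1+(L+2\ln L)/\ell(\gamma)$ operators are selected, which again gives the second bound.

In both cases, the inherent defect becomes empty, so we have a basis by (1.1). A selected operator need be appended only if it eliminates a pair of the current inherent defect. This gives the first bound in (4.3).

There are $O(1+\ln(1/\gamma))$ rounds, and the splittings add $O(1/\gamma)$ entries in total. The construction of Lemma 2 and each minimization of (4.1) over the list take polynomially many operations. This proves the theorem.

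## 5. A LOWER BOUND ON THE SIZE OF A BASIS

Random set systems are the usual source of lower bounds for covers. Here the sets must arise from comparisons of only $q$ objects, so we generate the objects in clusters around random centers.

**Lemma 4.** *Let $0<g\le1/2$, and let $T_+,T_-$ be positive integers. Put $T=T_++T_-$ and $\lambda=T_+/T$. There are lists $V_+$ and $V_-$ of binary vectors of a common length, with $|V_\pm|\le80T^3(1-g)^{-T_\pm}$, such that:*

(a) *the fraction of ones is at least $1-\lambda+\lambda g$ in each vector of $V_+$, and at most $(1-\lambda)(1-g)$ in each vector of $V_-$;*

(b) *on any set of at most $T$ coordinates, some vector of $V_+$ coincides with some vector of $V_-$.*

**Proof.** Take the length $N=100T^5$. Put $g_1=g+1/(4T)\le3/4$ and $n_\pm=\lceil(1-g_1)^{-T_\pm}\rceil\le4^T$. Since $(1-g)/(1-g_1)\le1+1/T$, we also have $n_\pm\le4(1-g)^{-T_\pm}$.

Generate $20T^3$ independent clusters as follows. Draw a center $z$ with independent coordinates, each equal to zero with probability $\lambda$. Produce $n_+$ vectors of $V_+$ by changing each zero of $z$ to one with probability $g_1$. Produce $n_-$ vectors of $V_-$ by changing each one of $z$ to zero with probability $g_1$. All changes are independent. The lists have the required sizes.

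Each vector has independent coordinates, and its mean fraction of ones satisfies (a) with slack at least $1/(4T^2)$. By Hoeffding's inequality [11], the average of $N$ independent bits deviates from its mean by $\varepsilon$ or more in a given direction with probability at most $e^{-2N\varepsilon^2}$. Hence, (a) fails with probability at most $40T^34^Te^{-12.5T}<1/2$.

Fix a set of $T$ coordinates. The center of a cluster has exactly $T_+$ zeros on this set with probability at least $1/(T+1)$, since $T_+$ is the mode of the corresponding binomial distribution. Given such a center, each vector of the cluster in $V_\pm$ coincides with it on the set with probability $(1-g_1)^{T_\pm}$, independently of the others. The conditional probability that vectors of both kinds do so is at least $(1-1/e)^2>1/3$.

For $T\ge2$, we have $\ln N\le4.1T$ and $3(T+1)\le4.5T$. Therefore, (b) fails with probability at most
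$$N^T\exp\left(-\frac{20T^3}{3(T+1)}\right)\le\exp\left(4.1T^2-\frac{40}{9}T^2\right)<\frac12.$$
Thus, (a) and (b) hold together with positive probability. This proves the lemma.

**Theorem 2.** *Let $0<\gamma\le1/2$ and $2\le\kappa\le1/\gamma$. Suppose that $L=\ln(\kappa\gamma^2q^2)\ge80$ and $\gamma q\ge2L^7$. Then there are a two-class problem with $q$ objects and a model of binary operators, having a $(\gamma,\kappa)$-balanced mixture on $\mathbb J$, for which every basis has at least*
$$\frac{L-15\ln L-5}{\ell(\gamma)} \tag{5.1}$$
*operators. If $\kappa=2$, the model also has edge $\gamma$, and (5.1) holds for unrestricted correction as well.*

**Proof.** *Parameters.* Put $s=1$ if $\kappa<4L$, and $s=\lfloor\kappa/(2L)\rfloor\ge2$ otherwise. In both cases, $\kappa/(4L)\le s\le\kappa$. Put
$$K=\gamma q,\qquad n=\lceil1/(s\gamma L)\rceil,\qquad g=ns\gamma\ge1/L.$$
If $ns=1$, then $g=\gamma$. Otherwise, $s\gamma\le1/L$, and so $g\le2/L$. Thus, $g\le1/2$ in either case. Apply Lemma 4 with
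$$T_+=\left\lfloor\frac{\ln(K/L^7)}{\ell(g)}\right\rfloor,\qquad T_-=\left\lfloor\frac{\ln(sK/L^7)}{\ell(g)}\right\rfloor.$$
These integers are positive, because $K\ge2L^7$ and $\ell(g)\le\ln2$. Also, $T\le\ln(sK^2)/g\le L^2$. It follows that $|V_+|\le80K/L$ and $|V_-|\le80sK/L$.

*The problem and the model.* Form $n$ groups of objects. Each group consists of one copy of $V_-$, with answer $0$, and $s$ copies of $V_+$, with answer $1$. A *block* is a copy of $V_+$ together with the copy of $V_-$ from its group. There are $ns$ blocks.

For every block, every coordinate, and every bit $b$, define an operator as follows. On the objects of the block, it equals the chosen coordinate. On the other objects of the same group, it equals $0$. On all other groups, it equals $b$. Let $\mu$ be the uniform mixture on this list.

The number of objects is at most $160nsK/L=160gq/L\le q$. Make it exactly $q$ by adding objects that have the same answer and operator values as an existing one.

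*Balance.* If $s=1$, then $\lambda=1/2$. The mean value of the operators on an object with answer $1$ is at least
$$\frac1n\cdot\frac{1+g}{2}+\frac{n-1}{n}\cdot\frac12=\frac{1+\gamma}{2}.$$
Similarly, it is at most $(1-\gamma)/2$ on an object with answer $0$. Hence, the model has edge $\gamma$, and $\mu$ is $(\gamma,2)$-balanced, as in Lemma 1.

Now let $s\ge2$ and $\alpha=(j,k)\in\mathbb J$. Suppose first that the two objects lie in the same group. The two fractions in Lemma 4(a) differ by $g$, so the operators of the block containing $x_k$ give $\mu(S_\alpha)\ge g/(ns)=\gamma$.

If the objects lie in different groups, use the operators of the group of $x_j$ that have $b=1$. At least a fraction $g$ of the coordinates of $x_j$ are zero, so $\mu(S_\alpha)\ge g/(2n)\ge\gamma$.

In both cases, only operators of the groups of $x_j$ and $x_k$ can distinguish the pair. Therefore,
$$d_\mu(\alpha)\le2/n=2s\gamma/g\le2sL\gamma\le\kappa\,\mu(S_\alpha).$$

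*The size of a basis.* Suppose that a family contains at most $T$ operators of some block. By Lemma 4(b), this block contains a pair $(j,k)\in\mathbb J$ that none of them distinguishes. Operators of the other blocks of the same group vanish at $x_k$, and operators of other groups take equal values at $x_j$ and $x_k$. Thus, the pair is not eliminated. If $s=1$, it is not even distinguished, so unrestricted correction also fails.

Consequently, a basis has at least
$$ns(T+1)\ge\frac{ns}{\ell(g)}\ln\frac{sK^2}{L^{14}}-ns\ge\frac{ns}{\ell(g)}\,(L-15\ln L-\ln4)-ns$$
operators. If $ns=1$, then $ns/\ell(g)=1/\ell(\gamma)$. Otherwise,
$$\frac{ns}{\ell(g)}\ge\frac{1-g}{\gamma}\ge\frac{1-2/L}{\ell(\gamma)}.$$
Finally, $ns\le1/(2\gamma)\le1/\ell(\gamma)$. Since $\ln4+3<5$, we arrive at (5.1). This proves the theorem.

Let $P(q,\gamma)$ be the maximum size of a smallest basis, taken over all problems with $q$ objects and all models with edge $\gamma$.

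**Corollary.** *Let $q\ge2$ and $0<\gamma\le1/2$. Then $P(q,\gamma)$ lies between two positive absolute multiples of*
$$\min\{q,\ \gamma^{-1}\ln(2+\gamma q)\}.$$
*For $\gamma q\ge3$, it is given by (1.3), with an absolute constant in the remainder. Both assertions remain true for unrestricted correction.*

**Proof.** Lemma 1 and (1.1) give $P\le q$. The other upper bounds follow by applying Theorem 1 to the mixture of Lemma 1 and replacing each selected threshold by its operator.

If $\gamma q$ exceeds a sufficiently large absolute constant, the lower bounds follow from Theorem 2 with $\kappa=2$. Otherwise, use the construction from its proof with $s=1$, $V_+=\{(1)\}$, $V_-=\{(0)\}$, and $n=\min\{\lfloor q/2\rfloor,\lfloor1/\gamma\rfloor\}$. This model has edge $1/n\ge\gamma$, and any correction needs an operator from each of the $n$ blocks. In this bounded range of $\gamma q$, the leading term of (1.3) is absorbed by the remainder. This proves the corollary.

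## 6. A PROCESS THAT DOES NOT USE A MIXTURE

Suppose that the answers and the operator values lie in $\{0,1\}$. A *weak learner* is a procedure that, given a distribution $w$ on $\mathbb J$, returns an operator satisfying (2.2).

The operators obtained so far divide the objects into *cells* with equal value vectors. A cell has *type* $(m,n)$ if it contains $m$ objects with answer $0$ and $n$ objects with answer $1$. It is *mixed* if $mn>0$. A correct algorithm with unrestricted correction exists exactly when no cell is mixed.

The process of [7] decreases the sum of $mn$ over the cells. The idea of using a more slowly growing function of a cell comes from the work of Berman, DasGupta, and Kao on test sets [12]. Our function depends on both classes and changes from step to step.

Write $z_+=\max\{z,0\}$. For $\Theta\ge1$, define
$$\psi_\Theta(m,n)=\min\bigl\{st-(s-1)_+(t-1)_+\ \bigm|\ s=m/\xi,\ t=n/\zeta,\ \ \xi,\zeta\ge1,\ \ \xi\zeta=\Theta\bigr\}. \tag{6.1}$$
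The minimized expression equals $s+t-1$ if $s,t\ge1$, and $st$ otherwise. The product $st=mn/\Theta$ is fixed. Hence, $\psi_\Theta$ is symmetric and vanishes when $mn=0$. Put $\omega_\Theta=-\Theta\,\partial\psi_\Theta/\partial\Theta$. For $1\le m\le n$, there are three ranges:

(i) if $\Theta\ge mn$, then $\psi_\Theta=\omega_\Theta=mn/\Theta$;

(ii) if $n/m\le\Theta\le mn$, the minimum is attained at $s=t=\omega_\Theta=\sqrt{mn/\Theta}$, and $\psi_\Theta=2\omega_\Theta-1$;

(iii) if $\Theta\le n/m$, the minimum is attained at $s=m$ and $t=\omega_\Theta=n/\Theta$, and $\psi_\Theta=m+\omega_\Theta-1$.

In particular, $\omega_\Theta\le\psi_\Theta$. As a function of $\Theta$, the quantity $\omega_\Theta$ is continuous and nonincreasing, while $\Theta\omega_\Theta$ is nondecreasing.

**Lemma 5.** *Let a mixed cell of type $(m,n)$ be split into parts of types $(m_0,n_0)$ and $(m_1,n_1)$, and let $\delta=n_1/n-m_1/m$. Then*
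$$\psi_\Theta(m,n)-\psi_\Theta(m_0,n_0)-\psi_\Theta(m_1,n_1)\ge\min\{1,\ \omega_\Theta(m,n)\,|\delta|\}.$$

**Proof.** Denote the left-hand side by $G$, and put $\omega=\omega_\Theta(m,n)$. If one part is empty, both sides vanish. Otherwise, by symmetry, assume that $m\le n$ and $\delta\ge0$. Then $m_0\ge1$.

In range (i), the inequality $\psi_\Theta(m_i,n_i)\le m_in_i/\Theta$ gives $G\ge(m_0n_1+m_1n_0)/\Theta\ge\omega\delta$.

In the other two ranges, take the minimizing $\xi,\zeta$ for $(m,n)$, and put $s_i=m_i/\xi$ and $t_i=n_i/\zeta$. Then $\psi_\Theta(m,n)=s_0+s_1+t_0+t_1-1$, and (6.1) gives
$$\psi_\Theta(m_i,n_i)\le s_i+t_i-1+(1-s_i)_+(1-t_i)_+.$$
Therefore,
$$G\ge1-(1-s_0)_+-(1-t_1)_+=\min\{1,s_0\}+\min\{1,t_1\}-1. \tag{6.2}$$

In range (ii), we have $\omega\delta=s_0+t_1-\omega$, where $\omega\ge\max\{1,s_0,t_1\}$. The right-hand side of (6.2) is one of the numbers $1$, $s_0$, $t_1$, and $s_0+t_1-1$. Each of the last three is at least $\omega\delta$.

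In range (iii), we have $s_0=m_0\ge1$ and $t_1=\omega n_1/n\ge\omega\delta$, so (6.2) again suffices. This proves the lemma.

**Theorem 3.** *Suppose that there are two classes, the operators are binary, and a weak learner with a known edge $\gamma$ is available, where $1/q\le\gamma\le1$. Then at most*
$$\frac{2\ln(\gamma q)+4}{\gamma} \tag{6.3}$$
*calls to the learner produce a basis for unrestricted correction. If the model is closed under $B\mapsto1-B$, then these operators together with their complements form a basis for monotone correction.*

**Proof.** Put $\Theta_0=(e\gamma q)^2$ and $\Theta_p=\max\{1,e^{-\gamma}\Theta_{p-1}\}$. Let $\Psi_p$ be the sum of $\psi_{\Theta_p}$ over the cells after $p$ calls. The expression minimized in (6.1) is at most $s+t$. Taking $\xi=\zeta=\sqrt{\Theta_0}$ gives $\Psi_0\le1/(e\gamma)$.

Before the $p$th call, assign the number $\omega_c=\omega_{\Theta_p}(m_c,n_c)$ to each mixed cell $c$ of type $(m_c,n_c)$, and put $\Omega=\sum_c\omega_c$. Give the weight $\omega_c/(m_cn_c\Omega)$ to each pair of $\mathbb J$ inside $c$, and the weight zero to all other pairs. Call the learner with this distribution. Split each cell into the parts on which the returned operator equals $0$ and $1$. In the notation of Lemma 5, condition (2.2) becomes $\sum_c\omega_c\delta_c\ge\gamma\Omega$.

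We show by induction that $\Psi_p\le\Psi_{p-1}$. Since $\omega_{\Theta_p}\le e\,\omega_{\Theta_{p-1}}\le e\,\psi_{\Theta_{p-1}}$, we have $\gamma\Omega\le e\gamma\Psi_{p-1}\le1$. Replacing $\Theta_{p-1}$ by $\Theta_p$ increases the sum over the old cells by at most $\gamma\Omega$, because $\ln\Theta$ decreases by at most $\gamma$ and $\omega_\Theta$ is nonincreasing. By Lemma 5, the splitting then decreases the sum by at least
$$\sum_c\min\{1,\omega_c|\delta_c|\}\ge\min\{1,\gamma\Omega\}=\gamma\Omega.$$
This completes the induction.

After $\lceil(2\ln(\gamma q)+2)/\gamma\rceil$ calls, we have $\Theta_p=1$. From then on, $\Psi_p$ is the integer $\sum_c(m_c+n_c-1)$, summed over the mixed cells, and every call strictly decreases it. At most $1/(e\gamma)$ further calls therefore leave no mixed cell. The total does not exceed (6.3).

Finally, a pair of $\mathbb J$ distinguished by $B$ is eliminated by $B$ or by $1-B$, so the last assertion follows from (1.1). This proves the theorem.

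By Theorem 2 with $\kappa=2$, the leading term of (6.3) is optimal as $\gamma\to0$ and $\gamma q\to\infty$, among all processes that combine the operators returned by the learner. We do not know whether the same number of calls suffices for monotone correction when the model is not closed under complements. For such models, the Corollary determines the worst-case size of a basis but gives only a lower bound on the number of calls.

## REFERENCES

1. Vorontsov, K.V., The Task-Oriented Optimization of Bases in Recognition Problems, *Comput. Math. Math. Phys.*, 1998, vol. 38, no. 5, pp. 838–847.
2. Zhuravlev, Yu.I., An Algebraic Approach to Recognition and Classification Problems, *Probl. Kibern.*, no. 33, pp. 5–68.
3. Vorontsov, K.V., Optimization Methods for Linear and Monotone Correction in the Algebraic Approach to the Recognition Problem, *Comput. Math. Math. Phys.*, 2000, vol. 40, no. 1, pp. 159–168.
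4. Lovász, L., On the Ratio of Optimal Integral and Fractional Covers, *Discrete Math.*, 1975, vol. 13, pp. 383–390.
5. Freund, Y. and Schapire, R.E., A Decision-Theoretic Generalization of On-Line Learning and an Application to Boosting, *J. Comput. Syst. Sci.*, 1997, vol. 55, no. 1, pp. 119–139.
6. Freund, Y., Iyer, R., Schapire, R.E., and Singer, Y., An Efficient Boosting Algorithm for Combining Preferences, *J. Mach. Learn. Res.*, 2003, vol. 4, pp. 933–969.
7. Alon, N., Gonen, A., Hazan, E., and Moran, S., Boosting Simple Learners, *TheoretiCS*, 2023, vol. 2; arXiv:2001.11704.
8. Kleitman, D.J. and West, D.B., Spanning Trees with Many Leaves, *SIAM J. Discrete Math.*, 1991, vol. 4, no. 1, pp. 99–106.
9. Kawarabayashi, K. and Thorup, M., Deterministic Edge Connectivity in Near-Linear Time, *J. ACM*, 2019, vol. 66, no. 1, article 4.
10. Raghavan, P., Probabilistic Construction of Deterministic Algorithms: Approximating Packing Integer Programs, *J. Comput. Syst. Sci.*, 1988, vol. 37, no. 2, pp. 130–143.
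11. Hoeffding, W., Probability Inequalities for Sums of Bounded Random Variables, *J. Am. Stat. Assoc.*, 1963, vol. 58, pp. 13–30.
12. Berman, P., DasGupta, B., and Kao, M.-Y., Tight Approximability Results for Test Set Problems in Bioinformatics, *J. Comput. Syst. Sci.*, 2005, vol. 71, no. 2, pp. 145–162.
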